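# Inference for high-dimensional mixtures of two unknown symmetric components: the sample size needed by the E-distance estimator

Claude

*Autonomous unpublished manuscript*

How many observations does the E-distance estimator of Ge, Guo, Wang and Zhang need when the dimension $d$ is large? Let $r$ be the total variance of the symmetric component divided by the squared distance between the two locations. We fix the mixing proportion in $(0,1/2)$, let $r\to\infty$, and impose eigenvalue, moment and small-ball conditions on the component. The estimator is then consistent if and only if $n/r^{9/2}\to\infty$. At the threshold it overestimates the smaller proportion, and below it the ratio of the fitted to the true separation diverges. For spherical normal components with fixed scale and separation, its U-statistic version is still inconsistent when $n$ is of order $d^4$. In contrast, a max-sliced version is consistent as soon as $n/r\to\infty$, under the eigenvalue condition alone, and attains the minimax rate $\sqrt{d/n}$ when $r$ is of order $d$.

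Keywords and phrases: E-distance, High dimension, Max-sliced distance, Semiparametric mixtures, V-process.

## 1. INTRODUCTION

Location mixtures with an unspecified symmetric component describe heterogeneous data without a parametric assumption on the subpopulations. With two components the model is

$$G(x)=\lambda F(x-\mu_1)+(1-\lambda)F(x-\mu_2),\qquad x\in\mathbb R^d,\tag{1}$$

where $F$ is symmetric about the origin. For $d=1$, identifiability was proved in [2, 12]. The generalized Hodges–Lehmann estimator of [12] was studied further in [1], and [4] introduced a Fourier contrast without diagonal terms. Ge, Guo, Wang and Zhang [10] treated general $d$. Their E-distance estimator (EDE) minimizes an energy statistic [14], and they gave conditions for its consistency and asymptotic normality. These results all keep $d$ fixed.

Energy statistics in growing dimension have been studied mainly for testing. [5] showed that with few observations the energy distance detects only means and traces of covariance matrices. The work closest to ours is [15], which shows that discrepancies in higher moments become detectable by the two-sample test only when $n$ exceeds higher powers of $d$. It concerns the value of a statistic at a given pair of distributions. An estimator is a global minimizer, here over a noncompact set of dimension $2d+1$, and we know of no result on the EDE as $d$ grows.

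In this article we determine the sample size that the EDE needs. For a fixed separation and, for example, standard normal components, it is consistent exactly when $n/d^{9/2}\to\infty$. The exponent is the same throughout a nonparametric class of components, and we describe the behavior at and below the threshold. We also show that the cost comes from the criterion. The E-distance averages a univariate criterion over all projections. If the average is replaced by the maximum, then $n/d\to\infty$ is enough.

Section 2 states the conditions, Section 3 the results, and Section 4 some examples. Section 5 discusses their scope. The proofs are in Appendices A to D.

## 2. MODEL AND CONDITIONS

Let $\Theta=\{\theta=(\lambda,\mu_1,\mu_2):0<\lambda<1/2,\ \mu_1\ne\mu_2\}$ and $\Delta=\|\mu_1-\mu_2\|$. We observe a sample $X_1,\dots,X_n$ from (1) with parameter $\theta_0=(\lambda_0,\mu_{01},\mu_{02})$ and separation $\Delta_0$. Thus $X_i=Y_i+Z_i$, where $Y_i\in\{\mu_{01},\mu_{02}\}$ and $Z_i\sim F$ are independent. The proportion $\lambda_0$ is fixed, while $d$, $F$ and the locations may depend on $n$. Limits are taken as $n\to\infty$.

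Let $Z,Z'$ be independent with law $F$ and covariance matrix $\Sigma$. The effective dimension is

$$r=\operatorname{tr}(\Sigma)/\Delta_0^2 .$$

In the following conditions, $K$ and $p$ do not depend on $n$.

*C1.* The largest eigenvalue of $\Sigma$ is at most $K\Delta_0^2$, and $r\to\infty$.

*C2.* For some $p>2$ and all $u$, $(E|u\cdot Z|^p)^{2/p}\le K\,u^\top\Sigma u$.

*C3.* For every $l>0$, $E(1+\|Z-Z'\|/\Delta_0)^{-l}=O(r^{-l/2})$.

*C4.* $\|Z\|^2/\operatorname{tr}(\Sigma)$ converges in distribution to a variable $R$.

C1 implies $r\le Kd$. C3 says that two observations are rarely much closer than their typical distance. C4 always holds along subsequences and serves only to identify constants. No density is required.

We call an estimator consistent if its error

$$\operatorname{err}(\theta)=|\lambda-\lambda_0|+\big(\|\mu_1-\mu_{01}\|+\|\mu_2-\mu_{02}\|\big)/\Delta_0$$

tends to zero in probability.

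## 3. ESTIMATION PROCEDURES

### 3.1 E-distance estimator

With $\lambda_1=\lambda$ and $\lambda_2=1-\lambda$, the criterion of [10] is

$$\mathcal D_n(\theta)=\frac1{n^2}\sum_{i,i'=1}^n\sum_{j,j'=1}^2\lambda_j\lambda_{j'}\big(\|X_i+X_{i'}-\mu_j-\mu_{j'}\|-\|X_i-X_{i'}-\mu_j+\mu_{j'}\|\big).\tag{2}$$

Since $\Theta$ is open, we let the EDE be any estimator $\hat\theta$ with $\mathcal D_n(\hat\theta)\le\inf_\Theta\mathcal D_n+o_P(\Delta_0/n)$. This includes exact minimizers.

Under C4, let $R'$ be an independent copy of $R$. With $(-1)!!=1$, put

$$I_l=2(2l-1)!!\,(2l-3)!!\,E(R+R')^{1/2-l},\qquad A=\frac1{120^2}\,\frac{\det(I_{j+j'-1})_{j,j'\le3}}{\det(I_{j+j'-1})_{j,j'\le2}}.\tag{3}$$

Lemma A.3 shows that $0<A<\infty$. Further, let $k(\lambda)=\lambda(1-\lambda)(1-2\lambda)$, $k_0=k(\lambda_0)$, and

$$\rho(\lambda)=\{k_0/k(\lambda)\}^{1/3},\qquad \kappa(\lambda)=k_0\rho(\lambda)^2\{1-12\lambda(1-\lambda)\},$$

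$$L_\gamma(\lambda)=A\{\kappa(\lambda)-\kappa(\lambda_0)\}^2-2\gamma\lambda(1-\lambda)\rho(\lambda),\qquad 0<\lambda<1/2 .$$

**Theorem 3.1.** *Assume C1–C3 and put $\gamma_n=r^{9/2}/n$.*

*(i) The EDE is consistent if and only if $\gamma_n\to0$.*

*(ii) If $\gamma_n\to\infty$, then $\hat\Delta/\Delta_0\to\infty$ in probability.*

*Assume C4 as well.*

*(iii) Suppose that $\gamma_n\to\gamma\in(0,\infty)$. The minimizers of $L_\gamma$ form a nonempty compact subset of $(\lambda_0,1/2)$. The distance from $\hat\lambda$ to this set is $o_P(1)$, and $\hat\Delta/\Delta_0=\rho(\hat\lambda)+o_P(1)$.*

*(iv) Suppose that $\gamma_n\to\infty$ and $n\ge r^{3+\varepsilon}$ for some $\varepsilon>0$. Then*

$$\hat\lambda=\frac12+o_P(1),\qquad \frac{\hat\Delta}{\Delta_0}=\Big(\frac{\gamma_n}{32Ak_0^2}\Big)^{1/3}\{1+o_P(1)\}.$$

Appendix B contains the proof. The idea is as follows, with $\Delta_0=1$. Symmetry of $F$ identifies the mixing distribution through its odd cumulants. The first and third cumulants leave a curve $\Delta=\rho(\lambda)$ undetermined, along which the fifth cumulant is $\kappa(\lambda)$. An error in the fifth cumulant enters the criterion with weight only $Ar^{-9/2}$. Meanwhile, the terms $i=i'$ in (2) contain $-2\lambda(1-\lambda)\Delta/n$, which rewards balanced and distant components. The function $L_\gamma$ is the rescaled sum of these two effects.

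### 3.2 Deleting the diagonal

This explanation suggests using $\mathcal U_n$, the sum (2) without the terms $i=i'$, as is done for the contrast of [4]. The gain is limited.

**Theorem 3.2.** *Let $F=N(0,\sigma^2I_d)$ with $\sigma$ and $\Delta_0$ fixed, and let $n/d^4$ have a finite positive limit. Then no estimator $\check\theta$ with $\mathcal U_n(\check\theta)\le\inf_\Theta\mathcal U_n+o_P(n^{-1}d^{-1/2})$ is consistent.*

The proof, in Appendix C, shows that fitting the $d$ coordinates of the mean creates a second bias, which favors mixing distributions of small variance.

### 3.3 Max-sliced E-distance estimator

For a unit vector $u$, let $\mathcal D_n^u$ be (2) with each norm $\|x\|$ replaced by $|u\cdot x|$. Then $\mathcal D_n$ is a constant multiple of the average of $\mathcal D_n^u$ over the sphere. Define instead

$$\mathcal M_n(\theta)=\max_{\|u\|=1}\mathcal D_n^u(\theta),$$

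and let $\tilde\theta$ satisfy $\mathcal M_n(\tilde\theta)\le\inf_\Theta\mathcal M_n+o_P(\Delta_0/n)$. This criterion has no tuning parameter. Maximizing over projections is an established device: see [7] for Wasserstein distances, [9] for normal mixtures, and [11] for its relation to the energy distance.

**Theorem 3.3.** *Assume C1 and $n/r\to\infty$. Then $\tilde\theta$ is consistent, and*

$$\operatorname{err}(\tilde\theta)=O_P\big(\{r\min(d,n)\}^{1/4}n^{-1/2}\big).$$

*In particular, $\operatorname{err}(\tilde\theta)=O_P(\sqrt{d/n})$. For $F=N(0,\sigma^2I_d)$, no estimator has error $o_P(\sqrt{r/n})$ uniformly over translations of the true locations.*

So the condition $n/r\to\infty$ cannot be weakened, and the rate is minimax when $r\asymp d$. Appendix D contains the proof.

## 4. EXAMPLES

### 4.1 Components satisfying the conditions

Take $\Delta_0=1$ and assume C1. Let $Z=\sqrt S\,W$, where $W\sim N(0,\Sigma)$ and $S$ is independent of $W$. Take either $S=1$ or $S=(f-2)/\chi^2_f$ with a fixed $f>2$. These are the normal and Student families simulated in [10].

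C2 is immediate, and C4 holds with $R=S$. Concavity of the logarithm gives $Ee^{-s\|W\|^2}\le(1+2sK)^{-r/(2K)}$. Integrating against $s^{l/2-1}ds$ gives $E\|W\|^{-l}=O(r^{-l/2})$. Since $S$ has all negative moments, C3 follows.

The conditions also hold, with $R=1$, when $\Delta_0$ is fixed, $d\to\infty$, and the coordinates of $Z$ are i.i.d. from a fixed nondegenerate symmetric law with a moment of order $p>2$. Here C2 follows from Khintchine's inequality and C3 from Hoeffding's inequality.

When $R=1$, formula (3) gives $A=11\sqrt2/64$.

### 4.2 Well-separated groups

Let $F=N(0,I_d)$, $\Delta_0=d^{1/3}$ and $n=d$. Uniformly over pairs of observations, squared distances are $2d+O_P(\sqrt{d\log d})$ within groups and $2d+d^{2/3}+O_P(\sqrt{d\log d})$ between groups. Thresholding distances therefore recovers both groups exactly, with probability tending to one. Nevertheless $r=d^{1/3}$ and $\gamma_n=\sqrt d$, so the EDE has $\hat\Delta/\Delta_0\to\infty$ in probability. The max-sliced estimator is consistent.

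## 5. DISCUSSION

Under C1–C3, the EDE needs $n\gg r^{9/2}$ observations in a problem that can be solved with $n\gg r$. In [10], agreement between the EDE and a normal mixture fit is suggested as support for the normal model. Theorem 3.1 shows that in high dimension disagreement need not count against that model, since the EDE can fail when the components are exactly normal.

We have not determined the full consistency region of the U-statistic version. Theorem 3.3 is a statistical guarantee only, and we do not give a polynomial-time algorithm for minimizing $\mathcal M_n$.

## APPENDIX A. PRELIMINARY LEMMAS

By equivariance, take $EX_1=0$ and $\Delta_0=1$. Put $h=r^{-1/2}$ and $\nu=(nh)^{-1/2}$. Positive constants $c,C$ do not depend on $n$. Lemma A.1 is deterministic; the other lemmas assume C1–C4.

### A.1 Coordinates and localization

For $\theta\in\Theta$, put

$$m=\lambda\mu_1+(1-\lambda)\mu_2,\quad v=(\mu_1-\mu_2)/\Delta,\quad a=(1-2\lambda)\Delta,\quad \tau=\lambda(1-\lambda)\Delta^2 .$$

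The pair $(a,\tau)$ ranges over $(0,\infty)^2$. Let $\kappa_3,\kappa_5$ be the cumulants of the mixing distribution along $v$, and let $g(\theta)=2\lambda(1-\lambda)\Delta$. Then

$$\Delta^2=a^2+4\tau,\qquad \kappa_3=a\tau,\qquad \kappa_5=\kappa_3(a^2-8\tau),\qquad g(\theta)=2\tau/\Delta.\tag{4}$$

For fixed $\kappa_3$, the function $\tau\mapsto\kappa_5$ has negative derivative and range $\mathbb R$. Hence, with

$$b=\kappa_3^{1/3}v,\qquad z=\kappa_5-\kappa_5(\theta_0),$$

the map $\theta\mapsto(m,b,z)$ is a diffeomorphism onto $\mathbb R^d\times(\mathbb R^d\setminus\{0\})\times\mathbb R$. It sends $\theta_0$ to $(0,b_0,0)$, where $b_0=k_0^{1/3}v_0$. If $\kappa_3\asymp1$, then one of $a,\tau$ is bounded, and (4) gives

$$\Delta^2\asymp1+|z|.\tag{5}$$

Let $M_\theta(t)=\lambda e^{it\cdot\mu_1}+(1-\lambda)e^{it\cdot\mu_2}$ and $M_0=M_{\theta_0}$. As in [6], we work with phases. Direct calculation gives $M_\theta=|M_\theta|e^{i\alpha_\theta}$, where

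$$|M_\theta(t)|^2=1-4\lambda(1-\lambda)\sin^2(\Delta v\cdot t/2),\qquad \alpha_\theta(t)=m\cdot t-k(\lambda)\beta_\lambda(\Delta v\cdot t),$$

$$\beta_\lambda(x)=\int_0^x\frac{2\sin^2(y/2)}{1-4\lambda(1-\lambda)\sin^2(y/2)}\,dy .$$

For $|\Delta v\cdot t|\le1$, uniformly in $\theta$,

$$\alpha_\theta(t)=m\cdot t-\frac{(b\cdot t)^3}6+\frac{\kappa_5(v\cdot t)^5}{120}+O(\kappa_3\Delta^4|v\cdot t|^7).\tag{6}$$

Put $J_\theta=\operatorname{Im}(M_0\overline{M_\theta})=|M_0||M_\theta|\sin(\alpha_{\theta_0}-\alpha_\theta)$. It depends only on the projection of $t$ on a three-dimensional space containing $v_0,m,v$. We identify this space with $\mathbb R^3$, with $v_0$ as first basis vector, and denote its unit ball by $B$.

**Lemma A.1.** *Let $h\to0$ and $\theta$ vary along any sequence for which $\eta=\{\int_BJ_\theta(ht)^2dt\}^{1/2}$ is $o(h^3)$. Then eventually*

$$h\|m\|+h^3\|b-b_0\|+h^5|z|\le C(\eta+h^7),$$

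*where $C$ depends only on $\lambda_0$.*

*Proof.* We first show that $L=h\Delta\to0$. Otherwise, along a subsequence, $L\to L_*\in(0,\infty]$, $v\to v_*$ and $\lambda\to\lambda_*\in[0,1/2]$.

We have $|M_\theta(ht)|\ge|\cos(Lv\cdot t/2)|$, and the subset of $B$ where this bound is below $x$ has measure $O(x)$ uniformly in $L$. So $h^{-3}\sin\{\alpha_{\theta_0}(ht)-\alpha_\theta(ht)\}\to0$ in measure on $B$.

Write $f(t)=\beta_\lambda(Lv\cdot t)$ and $\nabla_yf(t)=f(t+y)-2f(t)+f(t-y)$. Second differences remove $m$. Thus, for any sequence $y$ in $B/2$,

$$k(\lambda)\nabla_yf(t)=k_0h^3(v_0\cdot t)(v_0\cdot y)^2+o(h^3)\pmod\pi\tag{7}$$

in measure on $B/2$.

If $L_*=\infty$, choose $y\to v_0/4$ with $Lv\cdot y\in2\pi\mathbb Z$. Since $\beta'_\lambda$ has period $2\pi$, the left side of (7) vanishes, a contradiction.

If $L_*<\infty$, restrict $t,y$ to a small ball. There both sides of (7) are small, so (7) holds without reduction modulo $\pi$, and $f$ converges uniformly to $f_*(t)=\beta_{\lambda_*}(L_*v_*\cdot t)$. By (7), $h^3/k(\lambda)$ is bounded. Passing to a further subsequence, $\nabla_yf_*(t)$ is a constant multiple of $(v_0\cdot t)(v_0\cdot y)^2$. So $f_*$ is a polynomial near zero. This is impossible, because $\beta'_{\lambda_*}$ is a nonconstant periodic meromorphic function.

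Hence $h\Delta\to0$. It follows that $\int_B\sin^2(hm\cdot t)\,dt\to0$, so $hm\to0$. Therefore $|J_\theta|\ge|\alpha_\theta-\alpha_{\theta_0}|/2$ on $hB$ eventually. By (6) and the equivalence of norms on polynomials of degree at most five,

$$h\|m\|+h^3\|b^{\otimes3}-b_0^{\otimes3}\|+h^5\|\kappa_5v^{\otimes5}-\kappa_5(\theta_0)v_0^{\otimes5}\|\le C(\eta+h^7+h^7\kappa_3\Delta^4).$$

The last term is $o(h^3\|b^{\otimes3}\|)$, so $b\to b_0$. The left side then dominates a constant multiple of the quantity in the lemma. Finally, (5) and $h\Delta\to0$ give $h^7\Delta^4\le Ch^7+o(h^5|z|)$, and the last term can be absorbed. □

Let $\xi\sim N(0,I_d)$ and $c_0=\sqrt{8/\pi}$, and define

$$\|f\|_w^2=c_0\int_0^\infty E_\xi|f(s\xi)|^2s^{-2}ds .$$

Let $\phi_F$ be the (real) characteristic function of $F$ and $\phi_n$ the empirical characteristic function of the sample. Put $\epsilon_n=\phi_n-\phi_FM_0$. The identity $2\|x\|=c_0\int_0^\infty(1-e^{-s^2\|x\|^2/2})s^{-2}ds$ gives the usual Fourier form of an energy statistic [14]:

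$$\mathcal D_n(\theta)=\|Q_\theta\|_w^2,\qquad Q_\theta=\operatorname{Im}(\phi_n\overline{M_\theta})=\phi_FJ_\theta+\operatorname{Im}(\epsilon_n\overline{M_\theta}).\tag{8}$$

It also gives $E\|\epsilon_n\|_w^2=2E\|X_1-X_2\|/n=O(\nu^2)$. Comparing $\hat\theta$ with $\theta_0$ shows that $\|Q_{\hat\theta}\|_w$ and $\|\phi_FJ_{\hat\theta}\|_w$ are $O_P(\nu)$.

Condition on the projection of $\xi$ on the three-dimensional space above. If this projection lies in $B$ and $s\le h/2$, the conditional mean of $1-\phi_F(s\xi)$ is at most $s^2r\le1/4$. Integrating over $h/4\le s\le h/2$ gives

$$\|\phi_FJ_\theta\|_w^2\ge ch^{-1}\int_BJ_\theta(ht/4)^2dt .$$

If $nh^6\to\infty$, Lemma A.1 therefore yields

$$h\|\hat m\|+h^3\|\hat b-b_0\|+h^5|\hat z|=O_P(n^{-1/2}+h^7).\tag{9}$$

### A.2 High frequencies

In the rest of this appendix $n\le h^{-11}$. Fix $\delta>0$, sufficiently small in terms of $p$ and, where it appears, $\varepsilon$. Put $s_0=h^{1-\delta}$. Let $\|\cdot\|_0$ and $\langle\cdot,\cdot\rangle_0$ be defined like $\|\cdot\|_w$, with $s$ restricted to $(0,s_0)$. Write $\mathcal D_n(\theta)=\|Q_\theta\|_0^2+H_n(\theta)$.

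**Lemma A.2.** *With probability tending to one, uniformly over $\Delta\le1/s_0$,*

$$nH_n(\theta)=\frac{c_0}{2s_0}-g(\theta)-e_n(m)+O(\Delta^2s_0+\Delta/n+h),$$

*where $e_n(m)$ depends on $\theta$ only through $m$, and $0\le e_n(m)\le C/(ns_0)$.*

*Proof.* Put $\psi(x)=\frac{c_0}2\int_{s_0}^\infty e^{-s^2x^2/2}s^{-2}ds$. This function is 1-Lipschitz, and $\psi(0)-\psi(\Delta)=\Delta+O(\Delta^2s_0)$. Moreover, $H_n$ is (2) with each $\|x\|$ replaced by $-\psi(\|x\|)$.

Let $x_0=h^{-1+\delta/2}$. By C3,

$$\sup_yP(\|Z-y\|\le x_0)\le P(\|Z-Z'\|\le2x_0)^{1/2}$$

is smaller than every power of $h$. By conditioning and a union bound, with probability tending to one the sums $Z_i+Z_{i'}$, $i\le i'$, are at mutual distances exceeding $x_0$. On this event $\|X_i-X_{i'}\|\ge x_0-1$ for $i\neq i'$. Also, for each $m$, at most one unordered pair has $\|X_i+X_{i'}-2m\|\le x_0/3$.

Now $\Delta=o(x_0)$, and $\psi(x_0/4)$ is smaller than every power of $h$. So among the terms involving $X_i-X_{i'}$ only those with $i=i'$ matter. They contribute $\psi(0)-2\lambda(1-\lambda)\{\psi(0)-\psi(\Delta)\}$ to $nH_n$.

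Among the terms involving $X_i+X_{i'}$ only the exceptional pair matters. By the Lipschitz property, these terms contribute $-e_n(m)+O(\Delta/n+h)$, where $e_n(m)=n^{-1}\sum_{i,i'}\psi(\|X_i+X_{i'}-2m\|)$. □

### A.3 Low frequencies

Put $N=\operatorname{Im}\epsilon_n$. Let $\mathcal L$ be the space of functions $\phi_F(t)\{u\cdot t+(v_0\cdot t)^2\,u'\cdot t\}$ with $u,u'\in\mathbb R^d$. Choose $m_*,b_*$ so that

$$q(t)=\phi_F(t)\Big\{-m_*\cdot t+\tfrac12(b_0\cdot t)^2\,b_*\cdot t-\frac{(v_0\cdot t)^5}{120}\Big\}$$

is orthogonal to $\mathcal L$ for $\langle\cdot,\cdot\rangle_0$.

**Lemma A.3.** *We have $0<A<\infty$, $\|q\|_0^2\sim Ah^9$, $\|m_*\|=O(h^4)$ and $\|b_*\|=O(h^2)$. Furthermore, $\langle N,q\rangle_0=o_P(h^{9/2}n^{-1/2})$.*

*Proof.* We use the second-moment argument of [8]. Let $\omega(s)=Ee^{-s^2R/2}$. By C1, $E(h^2Z\cdot Z')^2=O(h^2)$. So C4 gives

$$E\phi_F(hs\xi)\to\omega(s),\qquad E\phi_F(hs\xi)^2=Ee^{-s^2h^2\|Z-Z'\|^2/2}\to\omega(s)^2 .$$

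Thus $\phi_F(hs\xi)\to\omega(s)$ in probability. By C3, $E\phi_F(hs\xi)^2\le C_ls^{-l}$ for every $l$ when $hs\le1$. The Cauchy–Schwarz inequality and dominated convergence now give

$$h\|\phi_FP(\cdot/h)\|_0^2=\{1+o(1)\}\,c_0\int_0^\infty\omega(s)^2\,EP(s\xi)^2\,s^{-2}ds.\tag{10}$$

This is uniform over polynomials $P$ of degree at most five, without constant term, in any three orthonormal linear forms.

The integral in (10) is a finite, positive definite quadratic form in $P$. For this form, including the factor $c_0$, the Gram matrix of $(v_0\cdot t)^{2j-1}$, $j\le3$, is $(I_{j+j'-1})$. The parts of $u,u'$ orthogonal to $v_0$ give polynomials orthogonal to these three. Taking the Schur complement proves the claims on $A$ and $\|q\|_0$. Positive definiteness gives the bounds on $m_*$ and $b_*$.

For the last claim, note that $\langle N,q\rangle_0$ is a centered average of the variables $\langle\sin(t\cdot X_i),q\rangle_0$. Their second moment is at most $\|q\|_0^2$ times the norm of the operator on $L^2(G)$ with kernel

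$$\langle\sin(t\cdot x),\sin(t\cdot y)\rangle_0=c_0\int_0^{s_0}e^{-s^2(\|x\|^2+\|y\|^2)/2}\sinh(s^2x\cdot y)\,s^{-2}ds .$$

It suffices to show that this norm tends to zero. The linear term of $\sinh$ gives an operator of norm at most $c_0s_0\|EX_1X_1^\top\|=O(s_0)$.

We may assume $p\le6$, so that $e^{-|x|}|\sinh x-x|\le|x|^{p/2}$ for real $x$. The remaining kernel is then bounded by $Cs_0^{p-1}|x\cdot y|^{p/2}$. By C1, C2 and Minkowski's inequality, $E|X_1\cdot X_2|^p\le CE\|X_2\|^p\le Ch^{-p}$. Its Hilbert–Schmidt norm is therefore $O(s_0^{p-1}h^{-p/2})$, which tends to zero for small $\delta$. □

We write $\tilde O(x)$ for $O_P(h^{-C\delta}x)$, with an absolute constant $C$, uniformly over the parameters considered. For functions of $t$ this refers to $\|\cdot\|_0$ unless the bound is called pointwise.

The Taylor expansions below involve the projection $t_{\mathcal V}$ of $t=s\xi$ on a space $\mathcal V$ of dimension at most six, which may depend on $\theta$ and the data. Put $\chi=\|t_{\mathcal V}\|/h$, so that $\|\chi\|_0=\tilde O(h^{-1/2})$. Every remainder is bounded globally by a power of $1/h$ times $\chi+\chi^7$. The set $\|\xi_{\mathcal V}\|>h^{-\delta}$ therefore contributes less than every power of $h$ to its norm. Accordingly, pointwise bounds are stated only for $\chi\le h^{-2\delta}$.

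Define

$$P_{m,b}(t)=-m\cdot t+\{(b\cdot t)^3-(b_0\cdot t)^3\}/6 .$$

For bounded $b$,

$$\phi_FP_{m,b}=\phi_F\{-m\cdot t+\tfrac12(b_0\cdot t)^2(b-b_0)\cdot t\}+\tilde O(h^{5/2}\|b-b_0\|^2),\tag{11}$$

and the first term on the right belongs to $\mathcal L$. Put $m^\circ=m-zm_*$, $b^\circ=b-zb_*$, $D=1+|z|$, and

$$\Theta_n(T)=\{\theta:h\|m\|+h^3\|b-b_0\|+h^5|z|\le Tn^{-1/2}\}.$$

**Lemma A.4.** *Let $h^{-6-2\varepsilon}\le n\le h^{-10-\delta}$ with $0<\varepsilon\le1/2$. For fixed $T$, uniformly on $\Theta_n(T)$,*

$$Q_\theta=N+\phi_FP_{m^\circ,b^\circ}+zq+\tilde O(h^2D\nu).$$

*Each of the first three terms on the right is $\tilde O(\nu)$.*

*Proof.* On $\Theta_n(T)$ we have $b\to b_0$, $\Delta^2\asymp D$, $h^2D=O(h^\varepsilon)$ and $h^5D=\tilde O(n^{-1/2})$. So (6) applies, and $\alpha_{\theta_0}-\alpha_\theta=\tilde O(n^{-1/2}\chi)$ pointwise. We claim that, pointwise,

$$J_\theta=P_{m,b}-z(v_0\cdot t)^5/120+\tilde O(h^2Dn^{-1/2}\chi).$$

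Indeed, replacing $|M_0||M_\theta|$ by one and the sine by its argument causes a relative error $\tilde O(h^2D)$. The remainders in (6) are $\tilde O(h^7D^2\chi)$. Replacing $v$ by $v_0$ in the quintic term costs $\tilde O(h^5D\|b-b_0\|\chi)$. Each of these is within the claimed bound.

Next, $P_{m,b}-P_{m^\circ,b^\circ}$ differs pointwise from $z\{-m_*\cdot t+\frac12(b_0\cdot t)^2b_*\cdot t\}$ by

$$\tilde O\big(h^5|z|(\|b-b_0\|+h^2|z|)\chi\big)=\tilde O(h^2Dn^{-1/2}\chi).$$

Finally, $|M_\theta-1|\le|m\cdot t|+\Delta^2(v\cdot t)^2=\tilde O(h^2D)$ pointwise, so $\operatorname{Im}(\epsilon_n\overline{M_\theta})=N+\tilde O(h^2D\nu)$. The expansion follows from (8). The last assertion follows from $\|\epsilon_n\|_w=O_P(\nu)$, Lemma A.3 and the definition of $\Theta_n(T)$. □

## APPENDIX B. THRESHOLD PROOF

*Proof of Theorem 3.1.* It suffices to argue along subsequences. So we may assume C4 and that one of the three cases below holds for all $n$. With $\varepsilon=1/2$ they cover all sample sizes. Part (iv) uses Case 3 with its own $\varepsilon$, reduced to at most $1/2$.

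*Case 1: $n\ge h^{-10-\delta}$.* Here $\gamma_n\to0$, and (9) gives consistency.

*Case 2: $n\le h^{-7}$.* Here $\gamma_n\to\infty$, and we prove (ii). Fix $T$ and work on the event $\hat\Delta\le T$. Let $\theta'$ have the same $m$, $v$ and $\kappa_3$ as $\hat\theta$, but with $\tau$ equal to a large constant. By (4), this constant can be chosen, depending only on $T$, so that $g(\theta')\ge g(\hat\theta)+1$. Lemma A.2 gives

$$nH_n(\theta')-nH_n(\hat\theta)\le-1+o_P(1).$$

For small $|\hat v\cdot t|$, the ratio $M_{\theta'}/M_{\hat\theta}$ has modulus $1+O(|\hat v\cdot t|^2)$ and, by (6), argument $O(|\hat v\cdot t|^5)$. Everywhere, $|M_{\theta'}-M_{\hat\theta}|\le C|\hat v\cdot t|$. Since $\|Q_{\hat\theta}\|_0=O_P(\nu)$, we get $Q_{\theta'}-Q_{\hat\theta}=\tilde O(h^2\nu+h^{9/2})$. Hence

$$n\|Q_{\theta'}\|_0^2-n\|Q_{\hat\theta}\|_0^2=\tilde O(h+h^4\sqrt n)=o_P(1).$$

So $n\mathcal D_n(\theta')\le n\mathcal D_n(\hat\theta)-1+o_P(1)$ on this event. By the definition of $\hat\theta$, its probability tends to zero.

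*Case 3: $h^{-6-2\varepsilon}\le n\le h^{-10-\delta}$.* We square the expansion of Lemma A.4. By (11) and $q\perp\mathcal L$,

$$n\langle\phi_FP_{m^\circ,b^\circ},q\rangle_0=\tilde O(nh^7\|b^\circ-b_0\|^2)=\tilde O(h).$$

Using Lemma A.3, we obtain uniformly on $\Theta_n(T)$

$$n\|Q_\theta\|_0^2=n\|N+\phi_FP_{m^\circ,b^\circ}\|_0^2+\{A+o(1)\}\frac{z^2}{\gamma_n}+o_P\Big(\frac{|z|}{\sqrt{\gamma_n}}\Big)+\tilde O(hD).$$

Since $h\sqrt D=O(h^{\varepsilon/2})$, the last term is $o_P(\sqrt D)$ for small $\delta$. So are $e_n(m)$ and the remainder in Lemma A.2.

Let $g_0(z)$ be the value of $g$ at $(0,b_0,z)$, and suppose $\kappa_3\to k_0$. By (4), $g\to0$ as $z\to+\infty$, whereas

$$\lambda\to\tfrac12,\qquad \Delta^2\sim|z|/(2k_0),\qquad g\sim\Delta/2\qquad\text{as }z\to-\infty.\tag{12}$$

Together with continuity, this shows that $g(\theta)=g_0(z)+o(\sqrt D)$ uniformly on $\Theta_n(T)$, and that $0\le g_0(z)\le C\sqrt D$. Thus $n\mathcal D_n(\theta)$ equals a random function of $(m^\circ,b^\circ)$ plus

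$$\Psi_n(z)+o_P(\sqrt D+z^2/\gamma_n),\qquad \Psi_n(z)=Az^2/\gamma_n-g_0(z).$$

Let $z'=O(n^{-1/2}h^{-5})$ be deterministic. Let $\theta'$ have the same $(m^\circ,b^\circ)$ as $\hat\theta$ and last coordinate $z'$. By (9), both points lie in $\Theta_n(T)$ with probability arbitrarily close to one when $T$ is large. Therefore

$$\Psi_n(\hat z)\le\Psi_n(z')+o_P\big(1+|\hat z|^{1/2}+|z'|^{1/2}+(\hat z^2+z'^2)/\gamma_n\big).\tag{13}$$

Taking $z'=0$ gives $\hat z=O_P(\gamma_n^{1/2}+\gamma_n^{2/3})$. By (9), $\|\hat m\|$ and $\|\hat b-b_0\|$ are $o_P(1)$. Hence the EDE is consistent if $\gamma_n\to0$.

Suppose $\gamma_n\to\gamma\in(0,\infty)$. On the curve $\kappa_3=k_0$ we have $\Delta=\rho(\lambda)$ and $z=\kappa(\lambda)-\kappa(\lambda_0)$. So $\gamma\Psi_n$ converges locally uniformly to $L_\gamma$, written in the coordinate $z$.

The function $L_\gamma$ tends to infinity at both ends of $(0,1/2)$. Its derivative is negative on $(0,\lambda_0]$, because $\kappa$ is decreasing and

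$$\lambda(1-\lambda)\rho(\lambda)=k_0^{1/3}\{\lambda(1-\lambda)\}^{2/3}(1-2\lambda)^{-1/3}$$

has positive derivative. Its minimizers thus form a nonempty compact subset of $(\lambda_0,1/2)$. Taking $z'$ in (13) at one of them proves (iii).

Suppose finally that $\gamma_n\to\infty$. By (12), locally uniformly in $y$,

$$\gamma_n^{-1/3}\Psi_n(-\gamma_n^{2/3}y)\to Ay^2-\sqrt{y_+/(8k_0)} .$$

The limit has the unique minimizer $y_*=2k_0(32Ak_0^2)^{-2/3}$. The choice $z'=-\gamma_n^{2/3}y_*$ is admissible, since $\gamma_n^{2/3}h^5=n^{-1/2}(nh^6)^{-1/6}$. So (13) gives $\hat z/\gamma_n^{2/3}\to-y_*$ in probability. By (12), this proves (iv) and the remaining part of (ii).

If $\gamma_n\not\to0$, then (ii) or (iii) applies along a subsequence and rules out consistency. This completes (i). □

## APPENDIX C. U-STATISTIC PROOF

*Proof of Theorem 3.2.* Conditions C1–C4 hold, with $d\asymp h^{-2}$, $n\asymp h^{-8}$ and $\nu\asymp h^{7/2}$. Suppose that $\check\theta$ is consistent. For bounded $\theta$ the deleted terms sum to $O_P(\nu^2)$. So $\mathcal D_n(\check\theta)=O_P(\nu^2)$, and (9) holds for $\check\theta$. Write $t_1=v_0\cdot t$.

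*Step 1: the criterion.* Consider $\theta\in\Theta_n(T)$ with bounded $z$. Then $\|m\|=O(h^3)$ and $\|v-v_0\|=O(h)$, so $M_\theta=1-\tau t_1^2/2+\tilde O(h^3\chi)$ pointwise. The low-frequency part of the deleted terms is $n^{-2}\sum_i\|\operatorname{Im}(e^{it\cdot X_i}\overline{M_\theta})\|_0^2$, and $\|\sin(t\cdot x)\|_0^2\le2\|x\|$. By the proof of Lemma A.2, the high-frequency part of $\mathcal U_n$ is $O_P(n^{-2}s_0^{-1})$. Hence

$$\mathcal U_n(\theta)=\|Q_\theta\|_0^2-V_0+\tau V_1+\tilde O(h^{10}),\qquad V_j=n^{-2}\sum_i\|t_1^j\sin(t\cdot X_i)\|_0^2,\tag{14}$$

where $V_1=\tilde O(h^9)$.

*Step 2: the noise after fitting the mean.* Let $S_x(t)=\sin(t\cdot x)-\phi_F(t)\,t\cdot x$ and $N_1=N-\phi_F\,t\cdot\bar X$. Then $N_1$ is the centered average of the $S_{X_i}$. We claim that

$$\sup_{\|f\|_0=1}E\langle f,S_{X_1}\rangle_0^2=\tilde O(h^3).\tag{15}$$

Pointwise, $S_{X_1}=S_{Z_1}+\{\cos(t\cdot Z_1)-\phi_F\}\,t\cdot Y_1+O(t_1^2)$. The last term has norm $\tilde O(h^{3/2})$. For the other two we use the Gaussian Poincaré inequality $\operatorname{Var}\ell(Z)\le\sigma^2E\|\nabla\ell(Z)\|^2$ [3]. Given $Y_1$, the inner product of $f$ with the middle term is centered and $\tilde O(h^{3/2})$-Lipschitz in $Z_1$, so it satisfies the bound.

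For $\ell(x)=\langle f,S_x\rangle_0$, the derivatives of orders $0,1,2$ have mean zero at $Z$. Thus $E\ell(Z)^2\le\sigma^6E\|\nabla^3\ell(Z)\|^2$, with the Frobenius norm. A symmetric tensor $\mathsf T$ of unit norm has $E\,\mathsf T(\xi,\xi,\xi)^2\le6+9d$. By duality, $\|\nabla^3\ell\|^2\le Cds_0^5=\tilde O(h^3)$. This proves (15).

Let $\Pi$ be the projection on $\mathcal L$, which has dimension $2d$. From (15),

$$\|\Pi N_1\|_0=\tilde O(h^{9/2}),\qquad \langle N,q\rangle_0=\langle N_1,q\rangle_0=\tilde O(h^{10}).\tag{16}$$

By Lemma A.4 and (11), $Q_{\check\theta}=N_1+f+\tilde O(h^{9/2})$, where

$$f=\phi_F\{-(\check m-\bar X)\cdot t+\tfrac12(b_0\cdot t)^2(\check b-b_0)\cdot t\}\in\mathcal L .$$

Since $\|\bar X\|=O_P(h^3)$, we may compare $\check\theta$ with $(m,b,z)=(\bar X,b_0,0)$ in (14). This gives $\|N_1+f\|_0^2\le\|N_1\|_0^2+\tilde O(h^8)$. By (16), $\|f\|_0=\tilde O(h^4)$. Using (10), we conclude that

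$$Q_{\check\theta}=N_1+\tilde O(h^4),\qquad \|\check b-b_0\|=\tilde O(h^{3/2}).\tag{17}$$

*Step 3: a competing parameter.* Fix $z'>0$, and let $\theta'$ have last coordinate $z'$ and the same $(m^\circ,b^\circ)$ as $\check\theta$. Write $M_{\theta'}/M_{\check\theta}=\varpi e^{i\varphi}$. Then

$$Q_{\theta'}=\varpi\{Q_{\check\theta}\cos\varphi-\operatorname{Re}(\phi_n\overline{M_{\check\theta}})\sin\varphi\}.$$

By (6) and (17), pointwise,

$$\varpi=1-\tfrac12(\tau'-\check\tau)t_1^2+\tilde O(h^3),\qquad \varphi=\tilde O(h^5\chi),\qquad -\phi_F\varphi=(z'-\check z)q+\tilde O(h^{13/2}\chi).$$

Also $|\operatorname{Re}(\phi_n\overline{M_{\check\theta}})-\phi_F|\le|\epsilon_n|+\tilde O(h^2)$ pointwise. Consequently

$$Q_{\theta'}-Q_{\check\theta}=(z'-\check z)q-\tfrac12(\tau'-\check\tau)t_1^2N_1+\tilde O(h^6).$$

Lemma A.4, (11), (16) and (17) give $\langle Q_{\check\theta},q\rangle_0=\check z\|q\|_0^2+\tilde O(h^{10})$. Substitution in (14) yields

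$$\mathcal U_n(\theta')-\mathcal U_n(\check\theta)=(z'^2-\check z^2)\|q\|_0^2+(\tau'-\check\tau)\big(V_1-\|t_1N_1\|_0^2\big)+\tilde O(h^{19/2}).\tag{18}$$

*Step 4: the sign.* Let $\zeta=t_1(S_{X_1}-ES_{X_1})$, with covariance operator $\Gamma$. We have $E\|\zeta\|_0^4=\tilde O(h^2)$, so $\operatorname{tr}\Gamma=\tilde O(h)$. The map $x\mapsto t_1S_x$ is $\tilde O(h^{3/2})$-Lipschitz, so the Poincaré inequality gives $\|\Gamma\|=\tilde O(h^3)$. Therefore

$$\operatorname{Var}(n\|t_1N_1\|_0^2)\le n^{-1}E\|\zeta\|_0^4+2\operatorname{tr}\Gamma^2=\tilde O(h^4).$$

Also $\operatorname{Var}(nV_1)=\tilde O(h^2/n)$. For the means, differentiation of the characteristic function $\phi_FM_0$ gives, pointwise,

$$E\sin^2(t\cdot X_1)-\operatorname{Var}S_{X_1}(t)=\sigma^2\|t\|^2\phi_F(t)^2+O(t_1^2).$$

It follows that

$$n\big(V_1-\|t_1N_1\|_0^2\big)=hc_0\int_0^\infty s^2e^{-s^2}ds+o_P(h)=h/\sqrt2+o_P(h).$$

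Since $\check z=o_P(1)$, the difference (18) equals

$$Az'^2h^9+(\tau'-\tau_0)\frac h{\sqrt2\,n}+o_P(h^9).$$

By (4), $\tau'-\tau_0\le-cz'+o_P(1)$ for small $z'>0$. As $h/n\asymp h^9$, a sufficiently small fixed $z'$ makes the difference less than $-c'h^9$, for some $c'>0$, with probability tending to one. This contradicts the definition of $\check\theta$. □

## APPENDIX D. CONVERGENCE RATE PROOF

*Proof of Theorem 3.3.* Put $|f|_*^2=\sup_{\|u\|=1}\int_0^\infty|f(su)|^2s^{-2}ds$. Then $\mathcal M_n(\theta)=(4/\pi)|Q_\theta|_*^2$. Comparing $\tilde\theta$ with $\theta_0$ gives

$$|\phi_FJ_{\tilde\theta}|_*\le2|\epsilon_n|_*+o_P(n^{-1/2}).\tag{19}$$

Let $d'=\min(d,n)$ and $\bar r=E\|X_1\|^2\le r+1$. We symmetrize the empirical processes of $\sin(su\cdot x)$ and $1-\cos(su\cdot x)$, $\|u\|\le1$, and bound them in two ways. First, the contraction principle for Rademacher averages [13, Theorem 4.12] gives

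$$E\sup_u|\epsilon_n(su)|^2\le Cs^2\bar r/n .$$

Second, put $\hat r=n^{-1}\sum_i\|X_i\|^2$. In the empirical $L^2$ metric, each class is a 1-Lipschitz image of an ellipsoid of dimension at most $d'$ whose squared semiaxes sum to $s^2\hat r$. A volume comparison and the arithmetic–geometric mean inequality bound its covering number at radius $x$ by $\{2+8s^2\hat r/(d'x^2)\}^{d'/2}$. Dudley's entropy bound [13, Chapter 11] and Jensen's inequality give

$$E\sup_u|\epsilon_n(su)|^2\le C(d'/n)\log(2+s^2\bar r/d').$$

Taking the smaller of the two bounds and integrating,

$$E|\epsilon_n|_*^2\le\frac{Cd'}n\int_0^\infty\log(1+s^2\bar r/d')\,s^{-2}ds=\frac{C\pi\sqrt{d'\bar r}}n,\tag{20}$$

which tends to zero because $r/n\to0$.

By C1, $\phi_F(t)\ge1/2$ for $\|t\|\le t_0=K^{-1/2}$. Averaging over unit vectors in the three-dimensional space of Lemma A.1 gives

$$|\phi_FJ_\theta|_*^2\ge c\,\mathcal I(\theta),\qquad \mathcal I(\theta)=\int_{t_0B}J_\theta(t)^2dt .$$

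We claim that

$$\mathcal I(\theta)\ge c\min\{1,\operatorname{err}(\theta)^2\}.\tag{21}$$

This is a statement in $\mathbb R^3$, so its constant does not depend on $d$. If $\mathcal I(\theta_j)\to0$, choose $h_j\to0$ so slowly that $\mathcal I(\theta_j)=o(h_j^{13})$. Lemma A.1 then applies with $\eta=o(h_j^5)$ and shows that $\theta_j\to\theta_0$.

Near $\theta_0$, the map $(m,b,z)\mapsto J_\theta\in L^2(t_0B)$ is smooth. Its derivative at $\theta_0$ in a direction $(\dot m,\dot b,\dot z)$ is $-|M_0|^2\dot\alpha$, where $\dot\alpha$ is the derivative of $\alpha_\theta$. If this vanishes, the terms of degrees one, three and five in (6) show in turn that $\dot m=0$, $\dot b=0$ and $\dot z=0$. So the derivative is injective, and (21) follows. Combining (19)–(21) proves the upper bound.

For the lower bound, let only a common translation of the locations be unknown, and reveal the component labels. The problem becomes that of estimating a normal mean from $n$ observations. By Anderson's inequality with increasingly diffuse normal priors, the worst-case probability that an estimator of this mean errs by more than $x$ is at least $P(\sigma\|\xi\|/\sqrt n>x)$. For $x=\frac12\sigma\sqrt{d/n}=\frac12\Delta_0\sqrt{r/n}$, this probability tends to one. □

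## REFERENCES

[1] Balabdaoui, F. (2017). Revisiting the Hodges–Lehmann estimator in a location mixture model: Is asymptotic normality good enough? *Electron. J. Stat.* **11** 4563–4595.

[2] Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *Ann. Statist.* **34** 1204–1232.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press, Oxford.

[4] Butucea, C. and Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. *Scand. J. Stat.* **41** 227–239.

[5] Chakraborty, S. and Zhang, X. (2021). A new framework for distance and kernel-based metrics in high dimensions. *Electron. J. Stat.* **15** 5455–5522.

[6] Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Statist. Soc. B* **78** 231–252.

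[7] Deshpande, I. et al. (2019). Max-sliced Wasserstein distance and its use for GANs. In *Proc. IEEE/CVF Conference on Computer Vision and Pattern Recognition*.

[8] Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12** 793–815.

[9] Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* **51** 62–95.

[10] Ge, W., Guo, X., Wang, X. and Zhang, H. (2014). Inference for multivariate mixtures of two unknown symmetric components. *Stat. Interface* **7** 211–217.

[11] Gerber, P. R., Jiang, T., Polyanskiy, Y. and Sun, R. (2023). Density estimation using the perceptron. arXiv:2312.17701.

[12] Hunter, D., Wang, S. and Hettmansperger, T. (2007). Inference for mixtures of symmetric distributions. *Ann. Statist.* **35** 224–251.

[13] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

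[14] Székely, G. and Rizzo, M. (2013). Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference* **143** 1249–1272.

[15] Yan, J. and Zhang, X. (2023). Kernel two-sample tests in high dimensions: Interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* **110** 411–430.
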